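\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\title[A Short Proof for V\'amos Secret Sharing Rates]{A Short Proof that the Access Structures Induced by the V\'amos Matroid Have Information Rate at Most $8/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Up to isomorphism, two access structures arise from the V\'amos matroid, $V_1$ and $V_6$.
Metcalf-Burton used two non-Shannon inequalities of Dougherty, Freiling, and Zeger to bound the information
rates of perfect secret sharing schemes for them by $19/21$ and $17/19$ respectively.
We give one short argument that bounds both rates by the smaller number $8/9$, a bound previously
reached for both structures by linear programming. The argument resamples the secret and one share,
and otherwise uses only the basic properties of entropy. It quotes no non-Shannon inequality and needs no computer.
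\end{abstract}

\maketitle

\section{Introduction}

Suppose that a {\it dealer} holds a secret and hands a {\it share} to each member of a set $P$ of participants.
Certain subsets of $P$, called {\it qualified}, should be able to compute the secret from their shares, and all other
subsets should learn nothing about it. The qualified sets form an {\it access structure}.
Its {\it information rate} measures how large the secret can be in comparison with the largest share.

Two access structures, $V_1$ and $V_6$, come from the V\'amos matroid. Mart\'i-Farr\'e and Padr\'o \cite{MFP}
bounded their rates below by $3/4$. Beimel, Livne, and Padr\'o \cite{BLP} derived the upper bounds $10/11$ and $9/10$
from the Zhang--Yeung inequality \cite{ZY}. Metcalf-Burton \cite{MB} lowered these to $19/21$ and $17/19$, and the
journal version \cite{MBj} reaches $8/9$ for $V_1$. The proof in \cite{MB} has eight lemmas and a separate calculation for
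each structure. Each calculation starts from its own eleven-term non-Shannon inequality, quoted from \cite{DFZ}.

Farr\`as, Kaced, Mart\'in, and Padr\'o \cite{FKMP} later showed that one can bypass such inequalities by adjoining auxiliary
variables to the scheme and solving a linear program by computer. With this method Bamiloshin, Ben-Efraim,
Farr\`as, and Padr\'o \cite[Theorem 5.1]{BBFP} proved the bound $8/9$ for a class of access structures that includes $V_1$ and $V_6$.
G\"urp{\i}nar and Romashchenko \cite{GR} obtained the stronger bound $491/561$ for $V_1$, with a certificate of more than
a thousand equalities and inequalities.

Here we prove the bound $8/9$ by hand, for both structures at once. Since $8/9<17/19<19/21$, this gives the result of \cite{MB}
in full. Our contribution is the proof, not the constant. We adjoin one auxiliary variable and estimate one conditional entropy
from above and from below. The variable is a {\it copy}, a device due to Zhang and Yeung \cite{ZY} and made explicit in \cite{DFZ}.
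The closest earlier use of it is in \cite{GR}, where four of the eight variables of a scheme for $V_1$ are copied twice;
we copy two of them once. Everything we need about copies is proved below.

\section{Secret Sharing Schemes}

Write $s$ for the dealer and put $Q=P\cup\{s\}$. We denote unions by juxtaposition, so that $Wv$ means $W\cup\{v\}$.
A {\it (perfect) secret sharing scheme} $\Sigma$ for an access structure $\Gamma$ on $P$ is a family of jointly distributed discrete random
variables, one for each element of $Q$. We give each variable the name of its element; the variable $s$ is the secret.
With $H$ denoting Shannon entropy, we require $0<H(s)<\infty$ and, for $W\subseteq P$,
\begin{itemize}
\item $H(s|W)=0$ when $W$ is qualified,
\item $H(s|W)=H(s)$ when $W$ is unqualified.
\end{itemize}
The information rate of the scheme is $\rho(\Sigma)=H(s)/\max_{v\in P}H(v)$, and $\rho(\Gamma)$ is the supremum of the rates of the
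schemes for $\Gamma$. A share of infinite entropy would give rate zero, so we take all entropies to be finite.

\section{Normalized Entropy}

Given a scheme $\Sigma$, we follow \cite{BLP,MB} in setting
\[
h=\frac{H}{H(s)},\qquad \lambda=\max_{v\in P}h(v)-1,
\]
so that $\rho(\Sigma)=1/(1+\lambda)$. We use freely that conditional entropy is nonnegative and that further conditioning cannot increase it.
We also use the identity
\begin{equation}\label{chain}
h(K|W)+h(L|WK)=h(L|W)+h(K|WL),
\end{equation}
both sides of which equal $h(KL|W)$ by the chain rule.

Say that a participant $v$ {\it completes} a set $W\subseteq P$ if $W$ is unqualified and $Wv$ is qualified.
The definition of a scheme enters only through the following standard fact.

\begin{la}\label{complete}
If $v$ completes $W$, then
\[
1\le h(v|W)=h(sv|W)\le 1+\lambda \qquad\text{and}\qquad h(v|Ws)\le\lambda .
\]
\end{la}
\begin{proof}
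Since $h(s|Wv)=0$ and $h(s|W)=1$, the chain rule gives
\[
h(v|W)=h(sv|W)=1+h(v|Ws).
\]
The left side is at most $h(v)\le 1+\lambda$, and the right side is at least $1$.
\end{proof}

\section{The V\'amos Matroid}

Let $Q=\{v_1,\dots,v_8\}$ be divided into the pairs $A=\{v_1,v_2\}$, $B=\{v_3,v_4\}$, $C=\{v_5,v_6\}$, and $D=\{v_7,v_8\}$.
The bases of the V\'amos matroid are the four-element subsets of $Q$ other than
\[
AB,\quad AC,\quad BC,\quad BD,\quad CD .
\]
We call these five sets {\it planes}. Note that $AD$ is a basis. The circuits are the planes and the five-element sets containing no plane.

Once a dealer $s\in Q$ is chosen, a set $W$ of participants is qualified when $Ws$ contains a circuit through $s$.
The choices $s=v_1$ and $s=v_6$ give $V_1$ and $V_6$. From the list of circuits we read off the following rules for sets of participants.
\begin{itemize}
\item A set $W$ with $|W|\le 3$ is qualified exactly when $Ws$ is a plane.
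\item A plane that avoids the dealer is unqualified.
\item A set that contains a basis is qualified.
\end{itemize}

To treat the two structures together we fix the notation
\[
\begin{array}{c|cccccc}
 & s & t & Y & X & U & u\\ \hline
V_1 & v_1 & v_2 & A & C & \{v_7,v_8\} & v_3\\
V_6 & v_6 & v_5 & C & A & \{v_7\} & v_8
\end{array}
\]
In both rows $Y=\{s,t\}$ is the dealer's pair, the sets $XY$, $BY$, and $XB$ are planes, and $Uu\subseteq BD$.

\begin{la}\label{bounds}
Every scheme for $V_1$ or $V_6$ satisfies
\begin{enumerate}[(i)]
\item $1\le h(Y|W)\le 1+\lambda$ for $W=X,\ B,\ XB,\ BD$;
\item $h(u|UX)\ge 1$ and $h(u|UY)\le\lambda$;
\item $h(B|X)\ge 1$ and $h(B|Y)\le 1+2\lambda$.
\end{enumerate}
\end{la}
\begin{proof}
Each part is an application of lemma \ref{complete}.

(i) The planes $XB$ and $BD$ are unqualified, while $Xt$ and $Bt$ are qualified. So $t$ completes each of the four sets.

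(ii) It suffices to see that $u$ completes $UX$ and $Ut$.
In $V_1$ these are the unqualified sets $CD$ and $\{v_2,v_7,v_8\}$, and each contains a basis once $v_3$ is added.
In $V_6$ they are the unqualified sets $\{v_1,v_2,v_7\}$ and $\{v_5,v_7\}$, and adding $v_8$ gives the qualified sets $AD$ and $Dv_5$.

(iii) In both structures $UXv_3$ contains a basis, so $v_3$ completes $UX$ and $h(B|X)\ge h(v_3|UX)\ge 1$.
Also $v_3$ completes $\{t,v_4\}$, so
\[
h(B|Y)\le h(v_4)+h(v_3|Yv_4)\le(1+\lambda)+\lambda. \qedhere
\]
\end{proof}

Estimates of this kind also appear in \cite{MB}; compare lemma 6 there with the upper bounds in (i) and (iii).

\section{A Bound For Lambda}

Fix a scheme for $V_1$ or $V_6$. After all eight variables have been sampled, draw a fresh sample $Z$ from the conditional
distribution of $Y$ given the observed values of $X$ and $B$. That is, for each possible value $q$ of $Q$, with restriction $q_{XB}$ to $XB$, set
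\[
\Pr[Z=z\mid Q=q]=\Pr[Y=z\mid XB=q_{XB}].
\]
By construction $(Z,X,B)$ has the same distribution as $(Y,X,B)$, and $h(Z|Q)=h(Y|XB)$.
The next lemma says that $Z$ reveals little to anyone who already knows $X$ or $B$.

\begin{la}\label{leak}
If $K,W\subseteq Q$ and $W$ contains $X$ or $B$, then
\[
h(K|WZ)\ge h(K|W)-\lambda .
\]
\end{la}
\begin{proof}
By \eqref{chain},
\[
h(K|W)-h(K|WZ)=h(Z|W)-h(Z|WK).
\]
We bound the terms on the right with lemma \ref{bounds}(i). If $W$ contains $X$, then $h(Z|W)\le h(Z|X)=h(Y|X)\le 1+\lambda$,
and likewise if $W$ contains $B$. On the other hand $h(Z|WK)\ge h(Z|Q)=h(Y|XB)\ge 1$.
\end{proof}

\begin{thm}\label{main}
Every perfect secret sharing scheme for $V_1$ or $V_6$ has $\lambda\ge 1/8$.
\end{thm}
\begin{proof}
We show that
\[
2-3\lambda\le h(Y|Z)\le 1+5\lambda .
\]

For the lower bound, we use in turn \eqref{chain}, the inclusion $Uu\subseteq BD$, lemma~\ref{leak}, and lemma \ref{bounds}(i),(ii):
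\begin{align*}
h(Y|Z)\ge h(Y|UZ)&=h(u|UZ)+h(Y|UuZ)-h(u|UYZ)\\
&\ge h(u|UXZ)+h(Y|BDZ)-h(u|UY)\\
&\ge h(u|UX)+h(Y|BD)-2\lambda-h(u|UY)\\
&\ge 2-3\lambda .
\end{align*}

For the upper bound, recall that $Z$ is distributed like $Y$ jointly with $X$ and $B$. Thus $h(B|XY)=h(B|XZ)$ and $h(B|Z)=h(B|Y)$.
Two applications of lemma \ref{leak} give
\begin{align*}
h(B|YZ)\ge h(B|XYZ)&\ge h(B|XY)-\lambda\\
&=h(B|XZ)-\lambda\ \ge\ h(B|X)-2\lambda .
\end{align*}
Hence, by \eqref{chain} and lemma \ref{bounds}(i),(iii),
\begin{align*}
h(Y|Z)&=h(B|Z)+h(Y|BZ)-h(B|YZ)\\
&\le h(B|Y)+h(Y|B)-h(B|X)+2\lambda\\
&\le (1+2\lambda)+(1+\lambda)-1+2\lambda\ =\ 1+5\lambda .
\end{align*}
Comparing the two bounds, we get $1\le 8\lambda$.
\end{proof}

The geometry behind this proof goes back to Ingleton and Main \cite{IM}. If $X$, $B$, and $Y$ were lines in space, pairwise coplanar
but not all in one plane, they would meet in a point, and $D$ would have to pass through that point as well.
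Conditioning on $Z$ stands in for projecting from the point.
An information-theoretic version of their argument, for the exact V\'amos rank function and so without a rate bound, is given in \cite[Lemma 4.1]{BFP}.

\section{Conclusion}

Theorem \ref{main} shows that $\rho(\Sigma)=1/(1+\lambda)\le 8/9$ for every perfect scheme $\Sigma$ for either structure.
Taking suprema,
\[
\rho(V_1)\le\frac{8}{9}<\frac{19}{21}\qquad\text{and}\qquad \rho(V_6)\le\frac{8}{9}<\frac{17}{19}.
\]

\end{document}
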